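# Constant-Factor Duality for Single-Source Multiroute Cuts: Resilient Flows and Multilevel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an undirected graph with edge capacities, one source and $k$ sinks. An *h-route cut* is a set of edges after whose deletion no sink has $h$ edge-disjoint paths to the source. A demand vector is *$(h-1)$-resilient* if it can be routed from the source whichever $h-1$ edges fail. We prove that the capacity $\tau$ of a minimum $h$-route cut and the maximum total $(h-1)$-resilient demand $\psi$ satisfy $\psi/2\le\tau\le 1.4\cdot20^{h-1}\psi$. The proof gives a deterministic constant-factor approximation for the single-source $h$-route cut problem, in polynomial time for every fixed $h$. The previous ratios were $O(\log k)$ for $h=2$ and $O(\log^2k)$ for fixed $h\ge3$. For $h\ge3$, no constant ratio can be proved by comparison with $h$-route flows, even in series-parallel graphs. With a larger constant, the result extends to node-disjoint paths, capacities remaining on the edges.

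**Keywords** Multiroute cuts · Approximation algorithms · Duality

## 1 Introduction

When all commodities leave the same source, classical flows and cuts are in exact duality [9]. The logarithmic gap of the multicommodity theory [10] needs many sources. For multiroute cuts with general capacities, however, the known bounds grow with the number of commodities even when there is only one source. This paper shows that this growth can be avoided.

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and rational capacities $c\ge0$. Parallel edges are allowed. Let $s$ be the source and $T\subseteq V\setminus\{s\}$ a set of $k$ sinks. A set $F\subseteq E$ is an *h-route cut* if every sink has at most $h-1$ edge-disjoint paths to $s$ in $G-F$. We write $\tau$ for the least capacity of such a set.

The customary dual object is an *h-route flow*: a fractional packing, within the capacities, of $h$-tuples of edge-disjoint paths from $s$ to a common sink. Its size is $h$ times the total weight of the tuples, and $f$ denotes the maximum size.

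An $h$-route flow fixes its paths before any failure occurs. We let the paths depend on the failure. Call $\alpha\in\mathbb R_{\ge0}^T$ *$j$-resilient* if, for every set $R$ of at most $j$ edges, some feasible flow in $G-R$ delivers $\alpha(t)$ units from $s$ to each sink $t$ simultaneously. Let $\psi$ be the maximum of $\sum_t\alpha(t)$ over the $(h-1)$-resilient vectors. The same demands must be met under every failure; only the routing may change.

### 1.1 Related results

Multiroute flows go back to Kishimoto and Takeuchi [13]. For uniform capacities, Bruhn et al. [4] approximated the single-source $h$-route cut within $2(h-1)$. For general capacities the following ratios were known.

| Routes | Ratio | Reference |
|---|---|---|
| $h=2$ | $O(\log n)$ | Chekuri and Khanna [5] |
| $h=2$ | $O(\log k)$ | Barman and Chawla [2] |
| $h=3$ | $O(\log^2k)$ | Kolman and Scheideler [14] |
| any $h$ | $O(h^72^{2h}\log^2k)$ | Kolman and Scheideler [15] |

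The paper [14], which is our starting point, also bounds the gap between 3-route flows and cuts by $O(\log^4k)$ for multiple sources. Chuzhoy et al. [7] and Guruganesh et al. [12] gave bicriteria algorithms for multiple sources, and algorithms for uniform capacities.

The single-source problem is APX-hard for every $h\ge2$. As noted in [5] for $h=2$, it contains multiway cut [8]: join a new source to each terminal by $h-1$ prohibitively expensive edges. When $h$ is part of the input, even one sink gives a problem as hard as densest subgraph [12]. For one sink the identity $\tau=\psi$ is immediate; it is the known equivalence of multiroute cuts and flow interdiction (see [16]). Resilience with rerouting has also been studied in network design [3].

Chekuri and Madan [6] obtained constant ratios for subset feedback sets by replacing a relaxation that has a logarithmic gap. Our result is of the same kind, with a different relaxation and rounding.

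### 1.2 Results and techniques

**Theorem 1** *Every single-source instance on an undirected graph satisfies*
$$\psi/2\;\le\;\tau\;\le\;1.4\cdot20^{h-1}\,\psi .$$
*An $h$-route cut meeting the upper bound can be found deterministically in time $m^{O(h)}$ times a polynomial in the input size.*

For fixed $h$ this is a $2.8\cdot20^{h-1}$-approximation. By APX-hardness, a constant ratio is the best possible for $h\ge2$ unless P = NP. Theorem 2 is the analogue for node-disjoint paths. Theorem 3 shows that the change of dual is necessary: for every fixed $h\ge3$, the ratio $\tau/f$ can be $\Omega(\log k)$ in series-parallel graphs.

The proof rounds a fractional cover of the sinks by vertex sets, each of which may keep $h-1$ boundary edges. Independent sampling would lose a factor $\log k$, as it does for set cover. We sample at a rate that doubles with each unit of sampling probability given to the supersets of a set. This is affordable because only the maximal sampled sets are bought.

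Some sinks may be missed. We show that each of them lies in many incomparable sets, and that two such sets together reduce its connectivity by *one more* than required. The missed sinks therefore have a cheap fractional solution with $h-1$ in place of $h$. The algorithm thus has $h$ levels, whereas multilevel ball-growing [14] has $\log k$.

Uncrossing is standard. Covering programs over vertex sets, and the use of set differences to make a cover disjoint, appear in min-max partitioning [18, 1]. The new ingredients are the sampling lemma (Lemma 4) and the descent on the connectivity.

The constant and the running time are exponential in $h$. We do not know whether the constant can be made polynomial in $h$, and we do not improve the bounds for arbitrarily many sources.

## 2 Minimum h-Route Cut Problem

For $F\subseteq E$, let $\lambda_F(t)$ be the maximum number of edge-disjoint $s$–$t$ paths in $G-F$. A *region* is a set $S\subseteq V\setminus\{s\}$, and $\delta(S)$ is the set of edges with exactly one end in $S$. Put $d_F(S)=|\delta(S)\setminus F|$. By Menger's theorem, $\lambda_F(t)$ is the minimum of $d_F(S)$ over the regions containing $t$.

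The cut function $d$ of an undirected graph with non-negative edge weights satisfies
$$d(S\cap S')+d(S\cup S')\le d(S)+d(S'),\tag{1}$$
$$d(S\setminus S')+d(S'\setminus S)\le d(S)+d(S').\tag{2}$$

For $j\ge0$, let $P_j(S)$ be $\delta(S)$ without its $j$ edges of largest capacity. Ties are broken in a fixed way, and $P_j(S)=\emptyset$ if $|\delta(S)|\le j$. Put $c_j(S)=c(P_j(S))$. Deleting $P_j(S)$ leaves every sink in $S$ with connectivity at most $j$.

For $B\subseteq T$, consider the linear program
$$\min\sum_S c_j(S)\,y(S)\quad\text{subject to}\quad\sum_{S\ni t}y(S)\ge1\ \ \forall t\in B,\qquad y\ge0,\tag{3}$$
where $S$ ranges over the regions. Its dual is
$$\max\sum_{t\in B}\alpha(t)\quad\text{subject to}\quad\sum_{t\in B\cap S}\alpha(t)\le c_j(S)\ \ \forall S,\qquad\alpha\ge0.\tag{4}$$
Let $\psi_j(B)$ be their common optimum.

We have $c_j(S)=\min_{|R|\le j}c(\delta(S)\setminus R)$. By the max-flow min-cut theorem in each graph $G-R$, the feasible solutions of (4) are exactly the $j$-resilient vectors supported on $B$. In particular, $\psi=\psi_{h-1}(T)$.

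One minimum cut computation for each $R$ also separates over (4). The ellipsoid method [11] therefore finds a basic optimal solution of (3) in time $m^{O(j)}$ times a polynomial. This solution uses at most $|B|$ regions.

Program (3) pays for an edge once for every region that cuts it. The next lemma shows that this overestimates an integral solution by a factor of at most two.

**Lemma 1 (Disjoint Regions)** *For every $F\subseteq E$, the sinks with $\lambda_F(t)\le j$ can be covered by pairwise disjoint regions $S_1,\dots,S_\ell$ with $\sum_i c_j(S_i)\le2c(F)$.*

*Proof* By Menger's theorem, these sinks are covered by regions with $d_F\le j$. Take such a cover with the smallest sum of cardinalities. Suppose that two members $S,S'$ intersect. By (2), one of their differences, say $S\setminus S'$, has $d_F\le j$. Substituting it for $S$ gives a smaller cover, a contradiction.

The members are thus disjoint, so an edge lies on the boundary of at most two of them. Finally, $d_F(S_i)\le j$ implies $c_j(S_i)\le c(\delta(S_i)\cap F)$. □

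**Lemma 2 (Averaging)** *Let $F$ be a random edge set with $\Pr[\lambda_F(t)\le j]\ge p>0$ for every $t\in B$. Then $\psi_j(B)\le 2\,\mathbf E[c(F)]/p$.*

*Proof* Fix a cover from Lemma 1 for each outcome of $F$. Let $y(S)$ be the probability that $S$ belongs to the cover, divided by $p$. Then $y$ is feasible for (3) and has at most the stated cost. □

Taking $F$ to be a minimum $h$-route cut gives $\psi\le2\tau$, the first inequality of Theorem 1.

## 3 Single Source

### 3.1 Uncrossing

Two regions are *incomparable* if neither contains the other. Ordinary uncrossing need not work for (3), since the intersection or the union of two regions may need to keep more than $j$ edges. The next lemma shows that such a failure lowers the connectivity of their common sinks.

**Lemma 3** *Let $j\ge1$ and $B\neq\emptyset$. From a basic optimal solution of (3), one can compute in polynomial time a feasible solution $y$ of cost at most $\frac{20}{19}\psi_j(B)$ with the following property. If $S,S'$ are incomparable regions in the support of $y$, then*
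$$\lambda_{P_j(S)\cup P_j(S')}(t)\le j-1\qquad\text{for every } t\in B\cap S\cap S'.$$

*Proof* Let $y^*$ be the given solution, truncated so that $y^*\le1$, and let $b=|B|$. Form a multiset with $\lfloor20b\,y^*(S)\rfloor$ copies of each region $S$. The support of $y^*$ has at most $b$ regions. Hence the multiset has at most $20b^2$ members, and it covers every sink of $B$ at least $19b$ times.

While two incomparable members satisfy
$$c_j(S\cap S')+c_j(S\cup S')\le c_j(S)+c_j(S'),\tag{5}$$
replace them by their intersection and their union. This preserves the number of times each vertex is covered and does not raise the cost. It raises $\sum|S|^2$ by $2|S\setminus S'||S'\setminus S|\ge2$, so there are at most $10b^2n^2$ steps. At the end, let $y(S)$ be the multiplicity of $S$ divided by $19b$. This solution is feasible and has the required cost.

Let $S,S'$ be incomparable members of the final multiset, and put $P=P_j(S)\cup P_j(S')$. Suppose that some sink $t\in S\cap S'$ has $\lambda_P(t)\ge j$. The regions $S$, $S'$, $S\cap S'$ and $S\cup S'$ all contain $t$, so all four have $d_P\ge j$. On the other hand,
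$$d_P(S)\le|\delta(S)\setminus P_j(S)|\le j .$$
Equality must hold throughout, which gives $\delta(S)\cap P=P_j(S)$. The same is true of $S'$.

Now (1), applied to $d_P$, gives $d_P(S\cap S')=d_P(S\cup S')=j$. Apply (1) again, to the cut function $X\mapsto c(\delta(X)\cap P)$:
$$
\begin{aligned}
c_j(S\cap S')+c_j(S\cup S')&\le c(\delta(S\cap S')\cap P)+c(\delta(S\cup S')\cap P)\\
&\le c(\delta(S)\cap P)+c(\delta(S')\cap P)\\
&=c_j(S)+c_j(S').
\end{aligned}
$$
This is (5), so the procedure would not have stopped. □

### 3.2 Multilevel Sampling

The rounding step uses only the inclusion order of the regions, so we state it for partial orders. A subset $\mathcal U$ is *upward closed* if $X\in\mathcal U$ and $X'>X$ imply $X'\in\mathcal U$. The regions containing a given sink form such a subset.

**Lemma 4 (Sampling)** *Let $\mathcal X$ be a finite partially ordered set with rational weights $y\ge0$ and costs $w\ge0$, and let $M\ge0$ be rational. One can compute, deterministically and in polynomial time, a set $\mathcal A\subseteq\mathcal X$ and numbers $q(X)\in[0,1]$ with the following properties.*

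*(a)* $\displaystyle\sum_{X\in\mathcal A}w(X)+M\sum_{X}q(X)w(X)\le7(1+M)\sum_Xy(X)w(X)$.

*(b) Let $\mathcal U$ be upward closed, with $y(\mathcal U)\ge1$ and $\mathcal U\cap\mathcal A=\emptyset$. If each $X$ is drawn independently with probability $q(X)$, then two incomparable elements of $\mathcal U$ are drawn with probability at least $0.74$.*

*Proof* Starting from the maximal elements, define
$$r(X)=\sum_{X'>X}z(X'),\qquad z(X)=\min\bigl\{1,\ 7\,y(X)\,2^{\lfloor r(X)\rfloor}\bigr\}.$$
Mark each $X$ independently with probability $z(X)$. Call $X$ *open* if no $X'>X$ is marked. Let $\mathcal A$ consist of the elements that are both open and marked. Put $q(X)=z(X)$ if $X$ is open, and $q(X)=0$ otherwise.

*Property (a).* An element $X$ is open with probability at most $e^{-r(X)}\le2^{-\lfloor r(X)\rfloor}$, independently of its own mark. Therefore
$$\Pr[X\in\mathcal A]=\mathbf E[q(X)]\le7y(X),$$
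and (a) holds in expectation.

Given some of the marks, the conditional expectation of the left side of (a) is a sum of explicit products. We can thus fix the marks one at a time, choosing only outcomes of positive probability, without increasing it. The resulting marking satisfies (a), and it marks every element with $z(X)=1$.

*Property (b).* No element of $\mathcal U$ is marked, since a maximal marked element of $\mathcal U$ would belong to $\mathcal A$. Every $X\in\mathcal U$ is therefore open and has $z(X)<1$. It follows that
$$q(X)=z(X)=7\,y(X)\,2^{\lfloor r(X)\rfloor}\qquad\text{for all }X\in\mathcal U .$$

For an integer $i\ge0$, let $\mathcal U_i=\{X\in\mathcal U: r(X)<i+1\}$. Then
$$\sum_{i\ge0}\frac{z(\mathcal U_i)}{2^{i+1}}=\sum_{X\in\mathcal U}\frac{z(X)}{2^{\lfloor r(X)\rfloor}}=7\,y(\mathcal U)\ge7=\sum_{i\ge0}\frac{i+6}{2^{i+1}} .$$
Hence $z(\mathcal U_i)\ge i+6$ for some $i$.

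List $\mathcal U_i$ so that smaller elements come before larger ones. Take the shortest initial segment of $z$-weight at least 2; its weight is less than 3. With probability at least $1-e^{-2}$, some element of this segment is drawn.

Condition on the first drawn element of the list being a particular $X$ in the segment. The elements after $X$ have total $z$-weight more than $i+3$. None of them is below $X$, and those above $X$ weigh at most $r(X)<i+1$. So the later elements that are incomparable with $X$ weigh more than 2. Their draws are independent of the conditioning, and one of them is drawn with probability at least $1-e^{-2}$.

Two incomparable elements are thus drawn with probability at least $(1-e^{-2})^2>0.74$. □

Property (b) holds for all sets $\mathcal U$ at once. No union bound over the sinks is needed, which is why $k$ does not enter the ratio.

### 3.3 Putting It Together

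Let $a_j=1.4\cdot20^j-0.4$, so that $a_0=1$ and $a_j=20a_{j-1}+7.6$. The algorithm is given in Figure 1.

> **Algorithm RouteCut**$(j,B)$
>
> 1. If $B=\emptyset$, return $\emptyset$. If $j=0$, return a minimum cut between $s$ and $B$.
> 2. Solve (3) and compute the solution $y$ of Lemma 3.
> 3. Apply Lemma 4 to the support of $y$, ordered by inclusion, with $w=c_j$ and $M=2a_{j-1}/0.74$. Obtain $\mathcal A$ and $q$.
> 4. Let $B'$ be the set of sinks of $B$ that lie in no region of $\mathcal A$.
> 5. Return $\bigcup_{S\in\mathcal A}P_j(S)\ \cup\ $RouteCut$(j-1,B')$.

**Fig. 1** The single-source algorithm. Every call works in the original graph $G$.

**Lemma 5** *RouteCut$(j,B)$ returns a set $F$ with $c(F)\le a_j\psi_j(B)$ and $\lambda_F(t)\le j$ for all $t\in B$.*

*Proof* We use induction on $j$. The case $j=0$ is the max-flow min-cut theorem, and the case $B=\emptyset$ is trivial.

Let $j\ge1$. A sink in a region of $\mathcal A$ is left with connectivity at most $j$. A sink in $B'$ is left with connectivity at most $j-1$, by induction. It remains to bound the cost.

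Draw each region $S$ independently with probability $q(S)$, and let $F'$ be the union of the sets $P_j(S)$ over the drawn regions. This experiment is used only in the analysis.

Fix $t\in B'$. The support regions containing $t$ form an upward closed set of $y$-weight at least 1, and this set avoids $\mathcal A$. By Lemma 4(b), two incomparable ones are drawn with probability at least $0.74$. In that event, Lemma 3 gives $\lambda_{F'}(t)\le j-1$. By Lemma 2,
$$\psi_{j-1}(B')\le\frac{2}{0.74}\sum_Sq(S)\,c_j(S).$$

The induction hypothesis, Lemma 4(a) and Lemma 3 now give
$$
\begin{aligned}
c(F)&\le\sum_{S\in\mathcal A}c_j(S)+a_{j-1}\psi_{j-1}(B')\\
&\le\sum_{S\in\mathcal A}c_j(S)+M\sum_Sq(S)\,c_j(S)\\
&\le7\Bigl(1+\frac{2a_{j-1}}{0.74}\Bigr)\frac{20}{19}\,\psi_j(B)\\
&\le(7.6+20a_{j-1})\,\psi_j(B)=a_j\psi_j(B).\qquad\square
\end{aligned}
$$

*Proof of Theorem 1* The lower bound was proved in Section 2. For the upper bound, apply Lemma 5 with $j=h-1$ and $B=T$. The algorithm solves at most $h$ linear programs, and its other steps take polynomial time. □

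The sinks may also have different requirements, as in [2].

**Corollary 1** *Suppose that each sink $t$ must be left with fewer than $h_t$ edge-disjoint paths to $s$, where $1\le h_t\le h$. For fixed $h$, this problem has a polynomial-time $3\cdot20^{h-1}$-approximation.*

*Proof* Treat the sinks with each value of $h_t$ separately. An optimal solution is feasible for every one of these instances. The total ratio is therefore at most $\sum_{i=1}^h2.8\cdot20^{i-1}<3\cdot20^{h-1}$. □

## 4 Node-Disjoint Routes

Let $\kappa_F(t)$ be the maximum number of internally node-disjoint $s$–$t$ paths in $G-F$. Let $\tau^{\rm v}$ be the least capacity of an edge set $F$ with $\kappa_F(t)\le h-1$ for every sink. We assume that no sink is adjacent to $s$. This can be arranged without changing the cut problem, by subdividing the edges at $s$ and giving both halves the original capacity.

Let $\psi^{\rm v}$ be the maximum total of a vector $\alpha\ge0$ with the following property. For every set $\Gamma\subseteq V\setminus\{s\}$ of at most $h-1$ nodes, the sinks outside $\Gamma$ can simultaneously receive their demands in $G-\Gamma$.

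**Theorem 2** *Under this assumption,*
$$\frac{\psi^{\rm v}}{4h-2}\le\tau^{\rm v}\le40^{h-1}(h-1)!\;\psi^{\rm v}.$$
*For fixed $h$, a cut meeting the upper bound can be found in deterministic polynomial time.*

In this section a *region* is a function $\varphi:V\to\{0,\frac12,1\}$ with $\varphi(s)=0$. It *contains* $t$ if $\varphi(t)=1$. Its *order* $o(\varphi)$ is the number of nodes with value $\frac12$. Let $P(\varphi)$ be the set of edges joining a node of value 0 to a node of value 1. The *cost* of $\varphi$ is $c(P(\varphi))$.

By Menger's theorem, $\kappa_F(t)\le j$ if and only if some region of order at most $j$ contains $t$ and has $P(\varphi)\subseteq F$.

Regions are compared pointwise, and $\wedge,\vee$ denote the pointwise minimum and maximum. Counting node by node gives
$$o(\varphi\wedge\varphi')+o(\varphi\vee\varphi')=o(\varphi)+o(\varphi').\tag{6}$$
The indicator of $uv\in P(\varphi)$ equals $\max\{0,\,2|\varphi(u)-\varphi(v)|-1\}$, a convex function of $\varphi(u)-\varphi(v)$. Hence, edge by edge,
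$$\mathbf 1_{P(\varphi\wedge\varphi')}+\mathbf 1_{P(\varphi\vee\varphi')}\le\mathbf 1_{P(\varphi)}+\mathbf 1_{P(\varphi')}.\tag{7}$$

The regions need no longer be disjoint, but their overlap can be bounded. The counting argument below is familiar from rooted connectivity augmentation; see Nutov [17].

**Lemma 6** *For every $F\subseteq E$, the sinks with $\kappa_F(t)\le j$ can be covered by regions of order at most $j$ and of total cost at most $(4j+2)\,c(F)$.*

*Proof* Let $B$ be the set of these sinks. For $t\in B$, consider the regions that contain $t$ and have $P(\varphi)\subseteq F$. Among those of minimum order, choose a pointwise minimal one, $\varphi_t$.

Suppose that $\varphi_t(u)=1$ for some $u\in B$. By (7), both $\varphi_t\wedge\varphi_u$ and $\varphi_t\vee\varphi_u$ have their sets $P$ inside $F$. The second contains $t$, so its order is at least $o(\varphi_t)$. By (6), the first has order at most $o(\varphi_u)$, and it contains $u$. Minimality of $\varphi_u$ gives $\varphi_u\le\varphi_t$.

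Choose an inclusion-minimal $B_0\subseteq B$ whose regions cover $B$. By the preceding paragraph, $\varphi_t(u)<1$ for distinct $t,u\in B_0$.

Next suppose that $\varphi_t(u)=\varphi_u(t)=0$, and put
$$\chi_t=\varphi_t\wedge(1-\varphi_u),\qquad\chi_u=\varphi_u\wedge(1-\varphi_t).$$
These regions contain $t$ and $u$, respectively. Across an edge outside $F$, each changes by at most $\frac12$, so $P(\chi_t),P(\chi_u)\subseteq F$. Counting node by node gives $o(\chi_t)+o(\chi_u)=o(\varphi_t)+o(\varphi_u)$, so both have minimum order. Minimality then gives $\chi_t=\varphi_t$. Hence no node has value 1 under both $\varphi_t$ and $\varphi_u$.

Now let $\ell\ge1$ of the regions $\varphi_t$, $t\in B_0$, have value 1 at a common node. For any two of them, $\varphi_t(u)=\frac12$ or $\varphi_u(t)=\frac12$. Thus $\binom\ell2\le\ell j$, that is, $\ell\le2j+1$. Every edge of $P(\varphi_t)$ has an end of value 1, so an edge of $F$ is paid for at most $2(2j+1)$ times. □

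*Proof of Theorem 2* Use (3) over the regions of order at most $j$, with costs $c(P(\varphi))$, and call its optimum $\psi^{\rm v}_j(B)$. Fix the set $\Gamma$ of nodes of value $\frac12$. The corresponding dual constraints are the cut conditions in $G-\Gamma$. So $\psi^{\rm v}=\psi^{\rm v}_{h-1}(T)$, and the dual can be separated with one minimum cut computation for each $\Gamma$.

By Lemma 6, Lemma 2 holds for $\kappa$ with $4j+2$ in place of 2. This proves the lower bound.

For the analogue of Lemma 3, form the same multiset. Replace two incomparable members by their minimum and maximum whenever both of these have order at most $j$. Coverage is preserved, and by (7) the cost does not rise. Each step raises the sum of $\bigl(\sum_v\varphi(v)\bigr)^2$ over the members by at least $\frac12$, so the number of steps is polynomial.

Let $\varphi,\varphi'$ be incomparable members at the end. One of $\varphi\wedge\varphi'$ and $\varphi\vee\varphi'$ has order at least $j+1$, so by (6) the other has order at most $j-1$. That region contains every sink common to $\varphi$ and $\varphi'$. By (7), deleting $P(\varphi)\cup P(\varphi')$ leaves each such sink with $\kappa\le j-1$.

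Lemma 4 applies to the pointwise order. Run RouteCut with constants $a^{\rm v}_j$ in place of $a_j$ and with $M=(4j-2)a^{\rm v}_{j-1}/0.74$. The proof of Lemma 5 goes through for
$$a^{\rm v}_0=1,\qquad a^{\rm v}_j=7.6+10(4j-2)\,a^{\rm v}_{j-1}\le40j\,a^{\rm v}_{j-1}.$$
Hence $a^{\rm v}_{h-1}\le40^{h-1}(h-1)!$. □

## 5 Duality with Multiroute Flows

We return to edge-disjoint paths. The relaxation of Chekuri and Khanna [5] has optimum $f/h$. By Theorem 3 of Kolman and Scheideler [14], the relaxation of Barman and Chawla [2] has optimum at most $f$. The next theorem therefore shows that neither has a constant gap when $h\ge3$.

**Theorem 3** *For every $h\ge3$ and $k=2^D$ with $D\ge1$, there is a single-source instance with $k$ sinks on a series-parallel multigraph such that*
$$\tau\ge\frac{\log_2k}{2h(h-1)}\,f .$$

*Proof* Take a complete binary tree of depth $D$, and create vertices $a_v,b_v$ for each tree node $v$. If $u$ is the parent of $v$, join $a_v$ to $a_u$ and $b_v$ to $b_u$ by parallel edges of capacity $k$. Their numbers are $(h-1,1)$ if $v$ has even depth, and $(h-2,2)$ if it has odd depth. For the root, $s$ plays the role of both $a_u$ and $b_u$.

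For each leaf $v$, add a sink $t_v$, joined to each of $a_v$ and $b_v$ by $h-1$ edges of capacity 1. The graph is series-parallel. Let $V_v$ be the set of vertices, including sinks, that belong to the subtree of $v$. Exactly $h$ edges leave $V_v$.

*The flow is small.* Consider $h$ edge-disjoint paths from $s$ to a sink. Let $v$ be a non-root node with the sink in $V_v$, and let $u$ be its parent and $v'$ its sibling. Each path crosses $\delta(V_u)$ exactly once and $\delta(V_v)$ exactly once.

The two cuts have different numbers of edges on the $a$-side. Some path must therefore pass between $a_u$ and $b_u$ within $V_u\setminus V_v$. It can do so only through a sink of $V_{v'}$, using two unit edges. The $D$ sets $V_{v'}$ are disjoint, so the $h$ paths use at least $2D$ unit edges. There are $2(h-1)k$ unit edges in all, and hence $f\le h(h-1)k/D$.

*The cut is large.* Let $c(F)<k/2$, so that $F$ contains only unit edges. Call a leaf *damaged* if $F$ contains an edge at its sink. Call a subtree *ruined* if all its leaves are damaged. Fewer than $k/2$ leaves are damaged.

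The maximal ruined subtrees are disjoint, and each has as many leaves as its sibling subtree. So fewer than $k/2$ leaves lie in these siblings. Choose an undamaged leaf $w$ in none of them. No sibling of a node on the root path of $w$ has a ruined subtree, since that subtree would be maximal.

Now send $h$ paths down the root path of $w$. At each step, one path has to move between the $a$-side and the $b$-side. It does so through the sink of an undamaged leaf in the sibling subtree. This gives $h$ edge-disjoint paths to $t_w$ in $G-F$. Thus $F$ is not an $h$-route cut, and $\tau\ge k/2$. □

### 5.1 Sparsest multiroute cut

Resilient flows also give a duality for the single-source sparsest cut. Let the sinks have demands $\beta(t)>0$. Let $\sigma$ be the minimum of
$$\frac{c(F)}{\beta(\{t:\lambda_F(t)\le h-1\})}$$
over the sets $F$ for which the denominator is positive. Let $\theta$ be the largest number such that $\theta\beta$ is $(h-1)$-resilient.

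**Corollary 2** *For every $h$, a single-source instance satisfies $\theta/2\le\sigma\le\theta$. For fixed $h$, its sparsest $h$-route cut has a polynomial-time 2-approximation.*

*Proof* By (4), $\theta$ is the minimum of $c_{h-1}(S)/\beta(S\cap T)$ over the regions that contain a sink. A minimizing region is found using the separation routine of Section 2, and its set $P_{h-1}(S)$ has sparsity at most $\theta$.

Conversely, given any $F$, the cover of Lemma 1 yields
$$2c(F)\ge\sum_i c_{h-1}(S_i)\ge\theta\cdot\beta(\{t:\lambda_F(t)\le h-1\}).\qquad\square$$
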